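# A one-supermartingale convergence proof for a line search based proximal stochastic gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Franchini, Porta, Ruggiero and Trombini introduced a class of proximal stochastic gradient methods governed by a sufficient decrease condition in expectation. Their main result is the almost sure convergence of the iterates to a minimizer when the objective is convex. Its proof passes through a summability theorem, a comparison between exact and stochastic proximal steps, and a stationarity theorem. In this paper we give a direct proof that needs none of these: one inequality produces a nonnegative supermartingale, and Doob's convergence theorem does the rest. The argument covers steplengths chosen before sampling, with no variance bound. It also covers arbitrary sample-dependent steplengths, under the weakest condition on the variance bounds for which the theorem is true. The same two elementary lemmas recover the other three theorems of the original analysis. Two examples show where the original statements need to be made precise.

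**Keywords:** Proximal stochastic gradient methods, Line search, Almost sure convergence, Supermartingales

## 1 Introduction

We are concerned with the composite optimization problem

$$\min_{x\in\mathbb{R}^d} P(x):=F(x)+R(x), \tag{1}$$

where $F$ is differentiable, $R$ is convex and possibly nonsmooth, and only random estimates of $\nabla F$ are available. Regularized empirical risk minimization with mini batch gradients is the standard instance.

Franchini, Porta, Ruggiero and Trombini [5] studied proximal stochastic gradient methods for (1) that decrease $P$ in conditional expectation, up to summable errors, while the variance of the gradient estimate is bounded by a sequence $\varepsilon_k\to0$. Their main result [5, Theorem 3] asserts that, for convex $F$, the iterates converge almost surely (a.s.) to a minimizer. The proof has four stages:

1. The Robbins–Siegmund theorem [10] shows that the predicted decreases are summable.
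2. A comparison with the exact proximal step, followed by nested extractions of subsequences, shows that limit points are stationary.
3. A second use of [10] shows that the distance to each minimizer converges.
4. A density argument shows that the limit point is unique.

The third stage treats the product of the steplength and the gradient error as conditionally centered. This is valid if the steplength is chosen before sampling, but it can fail if the steplength depends on the sample. The authors' correction [6] repairs this step under a stronger hypothesis on $\{\varepsilon_k\}$ and keeps the rest of the proof.

Related analyses are also built in stages. The convergence principle of Salzo and Villa [11, Theorem 4.1] is the closest abstract result. It requires monotone expected values, errors that are summable in expectation and a vanishing sequence of subgradients, and it concludes through the stochastic quasi-Fejér theory of Combettes and Pesquet [4]. Combettes and Madariaga [3, Theorem 3.5] identify the limit points of a stochastic proximal point method from its objective values, using [10] twice and then [4]. Bubba et al. [1] prove stationarity for a variant of the method of [5], assuming summable variances and an upper bound on the steplength in terms of the Lipschitz constant of $\nabla F$.

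**Contributions.** We prove the main theorem of [5] from a single recursion. Adding a fixed multiple of the decrease condition to the distance inequality cancels the predicted decrease, which removes the first stage. The recursion retains the optimality gap and forces it to zero, which removes the second. Adding the constant $1$ to the Lyapunov function makes all errors multiplicative, so Doob's theorem replaces [10] without any stopping time. The last stage uses at most $d+1$ minimizers.

No strength is lost. We cover the original statement whenever its centering step is valid, and every true version obtained by strengthening the hypothesis on $\{\varepsilon_k\}$. We also show that stationarity of the limit points, in the nonconvex case, needs no variance bound.

The individual tools are classical. Lemma 1 is the three-point inequality (see [2]), and the normalization in Lemma 2 comes from [10]. Lyapunov functions combining a squared distance with an optimality gap appear in the analysis of random coordinate descent [7, 8]. The uniqueness argument is a finite-dimensional form of Opial's [9]. Our contribution is their combination into a short proof, together with the examples that fix its scope.

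Section 2 describes the scheme and states the theorems, numbered as in [5]. Section 3 compares our hypotheses with those of [5, 6]. The proofs are in the Appendix.

## 2 The scheme and its convergence properties

We work under the following conditions on problem (1).

**Assumption 1.**

*(i) $R:\mathbb{R}^d\to\mathbb{R}\cup\{\infty\}$ is proper, convex and lower semicontinuous, and $\mathrm{dom}(R)$ is closed.*

*(ii) $F$ is continuously differentiable on an open set containing $\mathrm{dom}(R)$.*

*(iii) The set $X^*$ of minimizers of $P$ is nonempty. The minimum value is denoted by $P^*$.*

In [5], $\nabla F$ is also assumed to be Lipschitz continuous. We do not need this.

### 2.1 The algorithm

Fix $x^{(0)}\in\mathrm{dom}(R)$ and $0<\alpha_{min}\le\alpha_{max}$. Given random errors $e^{(k)}$ and random steplengths $\alpha_k\in[\alpha_{min},\alpha_{max}]$, the method computes

$$x^{(k+1)}=\mathrm{prox}_{\alpha_kR}\big(x^{(k)}-\alpha_k(\nabla F(x^{(k)})+e^{(k)})\big). \tag{2}$$

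Equivalently, $x^{(k+1)}$ is the minimizer of the model

$$m_k(z)=(\nabla F(x^{(k)})+e^{(k)})^T(z-x^{(k)})+\frac{1}{2\alpha_k}\|z-x^{(k)}\|^2+R(z)-R(x^{(k)}).$$

We write $\mathbb{E}_k$ for the conditional expectation given $\mathcal{F}_k=\sigma(x^{(0)},\dots,x^{(k)})$.

**Assumption 2.** *For every $k$, $\mathbb{E}_k\|e^{(k)}\|<\infty$ and $\mathbb{E}_k(e^{(k)})=0$ a.s.*

The optimality gap and the predicted decrease are

$$\Delta_k=P(x^{(k)})-P^*,\qquad D_k=-m_k(x^{(k+1)}).$$

Both are finite and nonnegative, the second because $m_k(x^{(k)})=0$. In this notation, the decrease condition [5, (9)] reads

$$\mathbb{E}_k(\Delta_{k+1}+\gamma D_k)\le\Delta_k+\eta_k,\qquad \sum_{k=0}^\infty\eta_k<\infty\quad\text{a.s.}, \tag{3}$$

where $0<\gamma\le1$ and the $\eta_k$ are nonnegative random variables. In particular, $\mathbb{E}_k(D_k)$ is a.s. finite.

We always take $\eta_k$ to be $\mathcal{F}_k$-measurable. This is no restriction, since $\eta_k$ can be replaced by the positive part of $\mathbb{E}_k(\Delta_{k+1}+\gamma D_k)-\Delta_k$, which is no larger. Then $\eta_0$ is a constant.

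The first two theorems require neither convexity of $F$ nor a variance bound.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the sequence (2) satisfy (3). Then, a.s., $\Delta_k$ has a finite limit, $\sum_k\mathbb{E}_k(D_k)<\infty$ and $\sum_kD_k<\infty$. In particular, $D_k\to0$ a.s.*

**Theorem 2.** *Under the hypotheses of Theorem 1, with probability one every limit point $\bar x$ of $\{x^{(k)}\}$ is stationary, that is, $-\nabla F(\bar x)\in\partial R(\bar x)$.*

Convergence of the whole sequence requires some control of the correlation between $\alpha_k$ and $e^{(k)}$. The proof in [5] uses the next property with $b_k=0$. Section 3 shows when it holds and why it cannot be dropped.

**Assumption 3.** *There are numbers $b_k\ge0$ with $\sum_kb_k<\infty$ such that, for every $z\in X^*$ and every $k$,*

$$\mathbb{E}_k\big(\alpha_k{e^{(k)}}^T(z-x^{(k)})\big)\le b_k\|z-x^{(k)}\|\quad\text{a.s.}$$

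We can now state the main theorem. Its proof does not use Theorems 1 and 2.

**Theorem 3.** *Let Assumptions 1–3 hold, let $F$ be convex, and let the sequence (2) satisfy (3). Then $\{x^{(k)}\}$ converges a.s. to a solution of (1).*

The recursion that proves Theorem 3 also gives the rates.

**Theorem 4.** *Under the hypotheses of Theorem 3, set $\overline{x}^{(K)}=\frac1{K+1}\sum_{k=0}^Kx^{(k)}$. If $\mathbb{E}\sum_k\eta_k<\infty$, then*

$$\mathbb{E}\big(P(\overline{x}^{(K)})-P^*\big)=\mathcal{O}(1/K). \tag{4}$$

*If $\mathbb{E}\sum_kk\eta_k<\infty$, then*

$$\mathbb{E}\big(P(x^{(K)})-P^*\big)=o(1/K). \tag{5}$$

In [5], the rate (5) is stated as $\mathcal{O}(1/K)$. The improvement uses a known variant of Olivier's theorem on summable sequences [3, Lemma 1.3], whose short proof we include.

## 3 Scope of the assumptions

In place of Assumption 3, the statements in [5] contain the variance bound

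$$\mathbb{E}_k\|e^{(k)}\|^2\le\varepsilon_k \tag{6}$$

with $\varepsilon_k\to0$. We relate the two conditions and then discuss the integrability required for (4).

### 3.1 The choice of the steplength

Assumption 3 holds in each of the following cases.

**(a) Steplengths chosen before sampling.** If $\alpha_k$ is $\mathcal{F}_k$-measurable, Assumption 2 gives $\mathbb{E}_k(\alpha_ke^{(k)})=0$. We can take $b_k=0$, and (6) is not needed.

**(b) Arbitrary steplengths.** If (6) holds and $\sum_k\sqrt{\varepsilon_k}<\infty$, the Cauchy–Schwarz inequality allows $b_k=\alpha_{max}\sqrt{\varepsilon_k}$. This includes the geometric sequences $\{\varepsilon_k\}$ used with the line search in [5].

We do not claim the square-root condition as new, and attribute it, from memory, to [6]. The comparison with [6] does not depend on its exact wording, because the following example shows that no weaker condition on $\{\varepsilon_k\}$ suffices.

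**Example 1.** Let $\{\varepsilon_k\}$ be any nonnegative sequence with $\sum_k\sqrt{\varepsilon_k}=\infty$, for instance $\varepsilon_k=(k+1)^{-2}$. Put

$$a_k=\min\{1,\sqrt{\varepsilon_k}\},\qquad A_k=1+\sum_{j=0}^ka_j,\qquad t_k=a_k/A_k,$$

with $A_{-1}=1$. Then $t_k^2\le\varepsilon_k$ and $A_k\to\infty$. The series $\sum_kt_k$ diverges, since $\sum_{k=n+1}^mt_k\ge1-A_n/A_m$. The series $\sum_kt_k^2$ converges, since $t_k^2\le1/A_{k-1}-1/A_k$.

Take $d=1$, $F=R=0$ and $x^{(0)}=0$. With independent uniform signs $s_k$, let

$$e^{(k)}=t_ks_k,\qquad \alpha_k=2-\operatorname{sign}(e^{(k)})\in[1,3].$$

Assumptions 1 and 2 and the bound (6) hold. Since $\Delta_k=0$ and $D_k=\alpha_kt_k^2/2$, condition (3) holds with $\gamma=1$ and $\eta_k=t_k^2$. The increments are $x^{(k+1)}-x^{(k)}=t_k(1-2s_k)$, so $\alpha_k$ is $\mathcal{F}_{k+1}$-measurable, as in [5]. However,

$$x^{(K)}=\sum_{k<K}t_k-2\sum_{k<K}t_ks_k\longrightarrow+\infty\quad\text{a.s.},$$

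because a series of independent centered variables with summable variances converges a.s. [12, Chapter 12].

Thus, for sample-dependent steplengths, the main theorem is false under $\varepsilon_k\to0$ alone. It holds for a given sequence of variance bounds **if and only if** $\sum_k\sqrt{\varepsilon_k}<\infty$, and Theorem 3 covers all such sequences.

### 3.2 The errors in the decrease condition

In [5], the rate (4) is stated under the a.s. summability of $\{\eta_k\}$. Its proof, however, bounds the random series $\sum_k\mathbb{E}_k(D_k)$ by a constant, which is an additional integrability hypothesis. Some such hypothesis is needed, even when (a) and (b) both hold.

**Example 2.** Take $d=1$, $F(x)=x^2/2$, $R=0$, $x^{(0)}=0$ and $\alpha_0=1$. Let $e^{(0)}$ be uniform on $[-1,1]$, so that $x^{(1)}=-e^{(0)}$. For $k\ge1$, set $e^{(k)}=0$, and choose $\alpha_k=4$ if $k|x^{(1)}|\le1$ and $\alpha_k=1$ otherwise.

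The iterates are a.s. eventually zero. Hence (3) holds with $\gamma=1$ and $\eta_k=\mathbb{E}_k(\Delta_{k+1}+D_k)$, which is finite and eventually zero. The event $1/(2K)\le|x^{(1)}|\le1/K$ has probability $1/(2K)$. On this event, $x^{(k)}=(-3)^{k-1}x^{(1)}$ for $1\le k\le K$, and so

$$|\overline{x}^{(K)}|\ge\frac{3^K-1}{8K(K+1)}.$$

Therefore $\mathbb{E}(P(\overline{x}^{(K)})-P^*)\to\infty$.

Theorem 4 makes the integrability explicit through $\mathbb{E}\sum_k\eta_k<\infty$. Remark 1 in the Appendix shows that our proof also works under the bound used in [5].

## Conclusions

We proved the convergence of the iterates in [5] from one recursion for the squared distance to a minimizer plus a multiple of the optimality gap. No preliminary stationarity analysis is needed, and taking expectations in the same recursion gives the rates. The variance bounds serve only to control the bias caused by a sample-dependent steplength. For convergence of the iterates, the exact requirement on them is the summability of their square roots. We do not claim that this requirement is necessary for the rates.

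## Appendix: Proofs of the theorems of Section 2

Apart from basic properties of convex functions and conditional expectations, we use only Doob's theorem: *a nonnegative supermartingale converges a.s. to a finite limit* [12, Chapter 11]. We first prove two lemmas.

**Lemma 1.** *For every $z\in\mathrm{dom}(R)$,*

$$\|x^{(k+1)}-z\|^2\le2\alpha_k\big(m_k(z)+D_k\big).$$

*Proof.* The function $m_k$ is strongly convex with modulus $1/\alpha_k$ and attains its minimum $-D_k$ at $x^{(k+1)}$. For $t\in(0,1)$, it follows that

$$-D_k\le m_k\big((1-t)x^{(k+1)}+tz\big)\le-(1-t)D_k+t\,m_k(z)-\frac{t(1-t)}{2\alpha_k}\|x^{(k+1)}-z\|^2.$$

Add $D_k$, divide by $t$ and let $t\to0$. □

**Lemma 2.** *Let $W_k,\rho_k,u_k$ be finite nonnegative random variables, with $W_k$ and $\rho_k$ $\mathcal{F}_k$-measurable. Suppose that, a.s., $\sum_k\rho_k<\infty$ and*

$$\mathbb{E}_k(W_{k+1}+u_k)\le(1+\rho_k)W_k\quad\text{for all }k.$$

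*Then, a.s., $W_k$ has a finite limit and $\sum_ku_k<\infty$.*

*Proof.* The products $\pi_k=\prod_{j<k}(1+\rho_j)$ increase a.s. to a finite limit. Since $\pi_{k+1}$ is $\mathcal{F}_k$-measurable,

$$\mathbb{E}_k\left(\frac{W_{k+1}}{\pi_{k+1}}+\frac{u_k}{\pi_{k+1}}\right)\le\frac{W_k}{\pi_k}.$$

As $\mathcal{F}_0$ is trivial, $W_0$ is a constant. Thus $W_k/\pi_k$ is a nonnegative supermartingale, and it converges a.s. Taking expectations and summing gives $\mathbb{E}\sum_ku_k/\pi_{k+1}\le W_0$, so this series is a.s. finite. Both claims now follow from the convergence of $\pi_k$. □

**Proof of Theorem 1.** Set $W_k=1+\Delta_k$. Since $W_k\ge1$, condition (3) gives

$$\mathbb{E}_k(W_{k+1}+\gamma D_k)\le(1+\eta_k)W_k.$$

Apply Lemma 2 with $u_k=\gamma D_k$ and with $u_k=\gamma\,\mathbb{E}_k(D_k)$. □

**Proof of Theorem 2.** Consider the noise-free model

$$q_k(z)=\nabla F(x^{(k)})^T(z-x^{(k)})+\frac{\|z-x^{(k)}\|^2}{2\alpha_{min}}+R(z)-R(x^{(k)}).$$

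Its minimizer $p^{(k)}=\mathrm{prox}_{\alpha_{min}R}(x^{(k)}-\alpha_{min}\nabla F(x^{(k)}))$ is $\mathcal{F}_k$-measurable. Since $\alpha_k\ge\alpha_{min}$,

$$-D_k\le m_k(p^{(k)})\le q_k(p^{(k)})+{e^{(k)}}^T(p^{(k)}-x^{(k)}).$$

Taking conditional expectations gives $\min q_k\ge-\mathbb{E}_k(D_k)$, and the right side tends to zero a.s. by Theorem 1.

Fix a realization with these properties, and let $\bar x$ be any limit point. It belongs to the closed set $\mathrm{dom}(R)$. Pass to the limit in $q_k(z)\ge-\mathbb{E}_k(D_k)$ along a subsequence converging to $\bar x$. The continuity of $\nabla F$ and the lower semicontinuity of $R$ give

$$R(\bar x)\le R(z)+\nabla F(\bar x)^T(z-\bar x)+\frac{\|z-\bar x\|^2}{2\alpha_{min}}\qquad\forall z\in\mathrm{dom}(R).$$

For $y\in\mathrm{dom}(R)$, take $z=\bar x+t(y-\bar x)$, use the convexity of $R$, divide by $t$ and let $t\downarrow0$. We obtain $R(y)\ge R(\bar x)-\nabla F(\bar x)^T(y-\bar x)$, as required. □

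**Proof of Theorem 3.** Fix $z\in X^*$ and set

$$r_k=\|x^{(k)}-z\|,\qquad c=\frac{2\alpha_{max}}{\gamma},\qquad W_k=1+r_k^2+c\,\Delta_k.$$

The convexity of $F$ gives $\nabla F(x^{(k)})^T(z-x^{(k)})+R(z)-R(x^{(k)})\le-\Delta_k$. Inserting this in Lemma 1 and using $\Delta_k,D_k\ge0$, we get

$$r_{k+1}^2+2\alpha_{min}\Delta_k\le r_k^2+2\alpha_{max}D_k+2\alpha_k{e^{(k)}}^T(z-x^{(k)}). \tag{7}$$

By Assumption 3, the last term has conditional expectation at most $2b_kr_k\le b_k(1+r_k^2)$. Take conditional expectations in (7) and add $c$ times (3). The terms containing $D_k$ cancel, and since $W_k\ge1+r_k^2\ge1$,

$$\mathbb{E}_k(W_{k+1})+2\alpha_{min}\Delta_k\le(1+b_k)W_k+c\,\eta_k\le(1+b_k+c\,\eta_k)W_k. \tag{8}$$

By Lemma 2, a.s., $W_k$ converges and $\sum_k\Delta_k<\infty$. Hence $\Delta_k\to0$ and $r_k$ converges a.s.

Choose finitely many points $z_0,\dots,z_n\in X^*$ whose affine hull contains $X^*$. Outside one null set, $\Delta_k\to0$ and each $\|x^{(k)}-z_i\|$ converges. The sequence $\{x^{(k)}\}$ is then bounded, and its limit points belong to $X^*$ because $P$ is lower semicontinuous on the closed set $\mathrm{dom}(R)$.

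If $u$ and $v$ are limit points, the affine function $y\mapsto\|u-y\|^2-\|v-y\|^2$ vanishes at every $z_i$, and hence on $X^*$. Evaluating it at $y=v$ gives $u=v$. The sequence therefore converges to a point of $X^*$. □

**Proof of Theorem 4.** Put $\delta_k=\mathbb{E}(\Delta_k)$, $B=\sum_kb_k$ and $H=\mathbb{E}\sum_k\eta_k$. Under either hypothesis $H$ is finite, because $H\le\eta_0+\mathbb{E}\sum_kk\eta_k$ and $\eta_0$ is a constant.

Take expectations in the first inequality of (8). By induction, all the terms are finite. Dividing by $\prod_{j\le k}(1+b_j)\in[1,\exp(B)]$ and summing over $k$, we obtain

$$\sum_{k=0}^\infty\delta_k\le C:=\frac{\exp(B)\,(W_0+cH)}{2\alpha_{min}}. \tag{9}$$

The convexity of $P$ gives $\mathbb{E}(P(\overline{x}^{(K)})-P^*)\le C/(K+1)$, which proves (4).

By (3), $\delta_K\le\delta_k+\sum_{j=k}^{K-1}\mathbb{E}(\eta_j)$ for $k\le K$. Summing over $k=n+1,\dots,K$ yields

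$$(K-n)\,\delta_K\le\sum_{k>n}\big(\delta_k+k\,\mathbb{E}(\eta_k)\big).$$

If $\mathbb{E}\sum_kk\eta_k<\infty$, then by (9) the right side is the tail of a convergent series. Letting $K\to\infty$ and then $n\to\infty$ gives $K\delta_K\to0$, which is (5). □

**Remark 1.** Suppose that $\sum_k\mathbb{E}(D_k)<\infty$ is assumed in place of $H<\infty$. This follows from the constant bound used in [5]. With $w_k=1+\mathbb{E}(r_k^2)$, inequality (7) gives

$$w_{k+1}+2\alpha_{min}\delta_k\le(1+b_k)w_k+2\alpha_{max}\mathbb{E}(D_k).$$

The summation leading to (9) again yields $\sum_k\delta_k<\infty$, and hence (4).
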